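\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\iprod}[2]{\left\langle #1,#2\right\rangle}

\begin{document}
\title{On the Exact Convergence Rate of Distributed Optimization over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of an average of private convex $L$-Lipschitz costs over a directed network whose links drop packets without notifying the senders. The existing guarantee for this model is $O(1/\sqrt T)$, with a constant exponential in the number of agents and in the outage parameter $B$. Even for reliable networks, the known upper and lower bounds agree only up to constant factors.

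First, we give a consensus update under which weighted running averages of the agents' iterates coincide exactly. We then combine it with local subgradient steps. On networks of diameter $D$, the error after $T$ iterations is at most $LR/K_\Delta(T-8\Delta)$, where $R$ bounds the norm of a minimizer, $\Delta=BD-1$, and $K_\Delta$ is an explicit function. No algorithm can guarantee less than $LR/K_\Delta(T+9\Delta)$ with $\Delta=B(D-1)$. For small $\varepsilon$, the optimal number of iterations is therefore $(LR/\varepsilon)^2+\Theta(B^2D^2\log\frac{LR}{\varepsilon BD})$. For reliable links, it is determined up to an additive $O(D)$ at every accuracy.
\end{abstract}

\section{Introduction}
Agreeing on an average and minimizing a sum of private costs are two basic tasks of a multi-agent network, and algorithms for the second are usually built from algorithms for the first. We ask exactly how many iterations the second task takes when communication is slow and unreliable.

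On directed graphs, the standard averaging method is Push-Sum \cite{kempe}. Running sums make it tolerate lost packets \cite{hadjicostis}. Su \cite{su} proved a geometric rate for a variant of that method, assuming that each link delivers at least one packet in any $B$ consecutive iterations.

In distributed optimization, agent $i$ holds a convex $L$-Lipschitz cost $h_i$, and the $n$ agents seek
\[
x^*\in\arg\min_{x\in\calX}\ \frac1n\sum_{i=1}^n h_i(x).
\]
Let $\norm{x^*}\le R$, and write $\kappa=LR/\varepsilon$ for a target error $\varepsilon$. For a single agent, the optimal worst-case error after $T$ queries is exactly $LR/\sqrt{T+1}$ \cite{drori}. Building on distributed dual averaging \cite{duchi,tsianos}, Su \cite[Theorem 2]{su} obtained the rate $O(1/\sqrt T)$ under unacknowledged packet drops. For every choice of its stepsize constant, that bound is at least $4^{nB+1}LR/\sqrt T$. Later work on lossy directed networks includes \cite{spiridonoff,liang}, which treat smooth costs.

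For reliable undirected networks, Lan et al.\ \cite{lan} reduced the number of communication rounds to $O(\kappa)$. The closest result to ours is due to Scaman et al.\ \cite{scaman}. Their method takes time about $16\kappa^2+4\kappa/\sqrt{\gamma}$, where $\gamma$ is a spectral gap, and their lower bounds match up to constant factors. Time-varying networks and unequal update rates are treated in \cite{kovalev,zhang}. Running such methods on top of repeated transmissions leads to the order $\kappa^2+BD\kappa$ in our model. However, a bound that is tight up to a constant factor does not identify the cost of the network once $\kappa^2$ dominates.

In this work, we determine that cost. Let $T^*(\varepsilon)$ be the optimal number of iterations, in the worst case over all dimensions and all networks of diameter at most $D$, where $D\ge2$. We prove that
\begin{equation}\label{sandwich}
K_{\Delta_-}^{-1}(\kappa)-9\Delta_-\ \le\ T^*(\varepsilon)\ \le\ K_{\Delta_+}^{-1}(\kappa)+9\Delta_+,
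\qquad \Delta_-=B(D-1),\quad \Delta_+=BD-1.
\end{equation}
The function $K_\Delta$ is given in \eqref{curve}, and its inverse satisfies
\begin{equation}\label{expansion}
K_\Delta^{-1}(\kappa)=
\begin{cases}
\kappa^2+\frac12\Delta^2\ln(\kappa/\Delta)+O(\Delta^2), & \kappa\ge\Delta,\\[2pt]
\frac12\Delta\kappa\,\big(1+O(\sqrt{\kappa/\Delta})\big), & \kappa\le\Delta,
\end{cases}
\end{equation}
with absolute implied constants. Thus the number of iterations lost to the network is logarithmic in $1/\varepsilon$, and the logarithm is necessary. Equivalently, the second term of the optimal error has order $B^2D^2T^{-3/2}\ln T$ as $T\to\infty$, rather than $BD/T$. For $B=1$ the two sides of \eqref{sandwich} differ by only $18(D-1)$. For $B>1$ a gap remains, with $\Delta_+/\Delta_-<D/(D-1)$. Our algorithm needs more prior information than the one in \cite{su}, and it evaluates costs outside $\calX$. We discuss both points in Section~\ref{sec:opt}.

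\section{Network Model and Notation}
We use the link model of \cite{su}. The agents $\calV=\{1,\dots,n\}$ are the vertices of a strongly connected directed graph $G(\calV,\calE)$ of diameter at most $D$. In each iteration, an agent queries its own cost once, broadcasts a packet, and then receives those incoming packets that were not dropped. Every link delivers at least once in any $B$ consecutive iterations. Losses are otherwise arbitrary, and senders do not observe them.

The set $\calX\subseteq\reals^d$ is closed and convex and contains the starting point $0$. We write $\norm{\cdot}$ for the Euclidean norm and $\Pi_\calX$ for the projection onto $\calX$. A bar denotes an average over agents, as in $\bar z=\frac1n\sum_i z_i$.

For an integer $\Delta\ge1$, define $K_\Delta:[0,\infty)\to[0,\infty)$ through a parameter $s\in(0,1]$:
\begin{equation}\label{curve}
\tau(s)=\frac{\Delta^2}{4}\left(\frac1s-1+\ln\frac{(1+s)^4}{16s}\right),
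\qquad K_\Delta(\tau(s))=\frac{\Delta(1-s)^2}{2\sqrt s}.
\end{equation}
Appendix~\ref{app:curve} shows that $\tau$ is a decreasing bijection onto $[0,\infty)$ and that $K_\Delta$ is increasing. The \emph{profile with horizon $U>0$} is the function $s(t)$ on $[0,U]$ defined by $\tau(s(t))=U-t$. It determines both our algorithm and our hard instances.

\section{Robust Consensus by Reflection}
In this section, agent $i$ produces an arbitrary vector $z_i[t]$ in iteration $t$, before broadcasting, with $z_i[0]=0$. Fix integers $\Delta\ge\max\{1,BD-1\}$ and $T>8\Delta$. Put $M=\lfloor T/\Delta\rfloor-1$ and $N=M\Delta$.

\subsection{Delayed Averages}\label{sec:flood}
In iteration $t$, each agent broadcasts all triples $(j,l,z_j[l])$ with $l\ge t-\Delta$ that it knows. A triple advances along a shortest path by at least one link every $B$ iterations. Hence all agents know $\bar z[l]$ by the end of iteration $l+BD-1\le l+\Delta$. This is the only property of the network that we use. A version with two vectors per packet appears in Remark~\ref{rem:short}.

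\subsection{Weights}
Each agent divides one unit of weight between its local state and $\Delta$ vectors in transit. Let $s(\cdot)$ be the profile with horizon $T$, and put $s_m=s(m\Delta)$ and $\delta_m=s_{m+1}-s_m$. For $0\le m\le M$, \emph{block $m$} consists of the integers $t\in((m-1)\Delta,m\Delta]$. Set
\[
w[t]=\frac{s_m(1-\delta_m)^2}{\Delta}\quad\text{for $t$ in block $m$},
\qquad C[t]=1-\sum_{l=t-\Delta+1}^{t}w[l]\quad\text{for }0\le t\le N.
\]
For $1\le t\le N$, define acute angles by
\[
\tan^2\phi[t]=\frac{w[t-\Delta]}{C[t-1]},\qquad \tan^2\theta[t]=\frac{w[t]}{C[t]}.
\]
Both are smaller than $\pi/4$ by Lemma~\ref{lem:angles}. Starting from $F[t]=\Delta^{-1/2}$ on block $0$, define the positive numbers
\[
F[t]=F[t-\Delta]\cos(\phi[t]+\theta[t]),\qquad f[t]=F[t]\sqrt{w[t]},\qquad p[t]=f[t]+f[t-\Delta].
\]
The formula for $f$ also applies on block $0$. All these numbers depend only on $T$ and $\Delta$.

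\subsection{Reflection Update}
In iteration $t$, agent $i$ forms an iterate $x_i[t]$ and an outgoing vector $a_i[t]$. The latter returns $\Delta$ iterations later, reflected about a point common to all agents:
\begin{equation}\label{reflect}
y[t]=\Pi_\calX(\bar a[t]),\qquad b_i[t]=2y[t]-a_i[t]\qquad(1\le t\le N).
\end{equation}
For $t\le0$ we set $b_i[t]=0$.

\begin{algorithm}[h]
\caption{Reflection update of agent $i$ in iteration $t\le N$}\label{alg:reflect}
If $t>\Delta$, compute $y[t-\Delta]$ and $b_i[t-\Delta]$ by \eqref{reflect}\;
$x_i[t]\gets b_i[t-\Delta]+\dfrac{\cos\phi[t]\,\cos(\phi[t]+\theta[t])}{\cos\theta[t]}\,\big(z_i[t-1]-b_i[t-\Delta]\big)$\;
$a_i[t]\gets x_i[t]+\dfrac{f[t-\Delta]}{f[t]}\,\big(x_i[t]-b_i[t-\Delta]\big)$\;
\end{algorithm}

Lines 2 and 3 are linear, with the same coefficients at all agents. Therefore $\bar a[l]$ and $y[l]$ can be computed recursively from $\bar z[0],\dots,\bar z[l-1]$. By Section~\ref{sec:flood}, they are available at the start of iteration $l+\Delta$, as line 1 requires.

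The reflection \eqref{reflect} is that of Peaceman--Rachford splitting \cite{lions}. Treating delayed messages as waves that store energy is an idea from teleoperation \cite{anderson}, and it has been applied to distributed optimization in \cite{hatanaka}. Our contribution is the time-varying exchange in lines 2 and 3, together with the weights that make it optimal.

Define
\begin{equation}\label{output}
W=\sum_{t=1-\Delta}^{0}f[t]+2\sum_{t=1}^N f[t],\qquad \hat x[T]=\frac2W\sum_{t=1}^N f[t]\,y[t].
\end{equation}
The point $\hat x[T]$ lies in $\calX$, since it is a convex combination of $0$ and the $y[t]$. Every agent knows it by iteration $N+\Delta\le T$.

\begin{theorem}\label{thm:consensus}
Under Algorithm~\ref{alg:reflect}, for every $i\in\calV$,
\begin{equation}\label{agree}
\hat x[T]=\frac1W\left(\sum_{t=1}^N p[t]\,x_i[t]+\sum_{t=N-\Delta+1}^{N}f[t]\,b_i[t]\right),
\end{equation}
and the right side is a convex combination. Moreover, $W\ge K_\Delta(T-8\Delta)$.
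\end{theorem}
The proof is in Appendix~\ref{app:consensus}.

\section{Robust Distributed Subgradient Method}\label{sec:opt}
We now minimize $h=\frac1n\sum_i h_i$ over $\calX$ under the following assumptions:\\
(A) $h$ has a minimizer $x^*$ over $\calX$ with $\norm{x^*}\le R$;\\
(B) each $h_i:\reals^d\to\reals$ is convex and $L$-Lipschitz.

The classical subgradient method bounds a weighted sum of cost values and then applies Jensen's inequality. In a network, one usually pays in addition for the disagreement among the agents. By \eqref{agree}, every agent can apply Jensen's inequality at the same point. Our method also takes a subgradient step in every iteration up to $N$, without pausing for messages.

\begin{algorithm}[h]
\caption{Robust reflected subgradient method at agent $i$}\label{alg:main}
\emph{Initialization}: $z_i[0]=0$, and $b_i[t]=0$ for $t\le0$\;
\For{$t=1,\dots,N$}{
Compute $x_i[t]$ and $a_i[t]$ by Algorithm~\ref{alg:reflect}\;
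Query $g_i[t]\in\partial h_i(x_i[t])$ and set $z_i[t]\gets x_i[t]-\frac{R}{L}\,\frac{p[t]}{C[t]}\,g_i[t]$\;
Broadcast and receive as in Section~\ref{sec:flood}\;
}
Relay packets for $\Delta$ more iterations, and output $\hat x[T]$ from \eqref{output}\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume (A) and (B). Let $\Delta\ge\max\{1,BD-1\}$ and $T>8\Delta$. For every admissible loss pattern, all agents running Algorithm~\ref{alg:main} output the same point within $T$ iterations, and
\[
h(\hat x[T])-h(x^*)\le\frac{LR}{K_\Delta(T-8\Delta)}.
\]
\end{theorem}

The next theorem applies to arbitrary algorithms. They may be randomized, know the graph and the loss pattern, send packets of any size, and query anywhere in $\reals^d$. A query returns the value and one subgradient.

\begin{theorem}\label{thm:lower}
Let $B,T\ge1$, $D\ge2$, $\Delta=B(D-1)$ and $\eta>0$. There are a bidirectional graph of diameter $D$, an admissible loss pattern and a dimension $d$ with the following property. Let $\calX$ be the ball of radius $R$ about $0$. For every $T$-iteration algorithm and every agent $j$, there are costs satisfying (A) and (B), with subgradient oracles, for which the output $\hat x_j\in\calX$ obeys
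\[
\mathbb E\,h(\hat x_j)-h(x^*)\ge(1-\eta)\,\frac{LR}{K_\Delta(T+9\Delta)}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Inverting $K_\Delta$ in the two theorems gives \eqref{sandwich}. The graph and dimension in Theorem~\ref{thm:lower} grow with $T$ and $1/\eta$, so a particular network may admit a better bound.

In \cite{su}, the costs are evaluated only on $\calX$. Under that restriction we retain the optimal leading constant, but we prove only a weaker second term.

\begin{proposition}\label{prop:inside}
Assume (A). Suppose that each $h_i$ is convex and $L$-Lipschitz on $\calX$, and that queries are allowed only in $\calX$ and return subgradients of norm at most $L$. For $T>BD$, a projected variant of Algorithm~\ref{alg:main} achieves
\[
h(\hat x[T])-h(x^*)\le LR\left(\frac1{\sqrt{T-BD}}+\frac{BD}{2(T-BD)}\right).
\]
\end{proposition}

Algorithm~\ref{alg:main} uses distinct agent labels, the horizon $T$, the ratio $R/L$ and an upper bound on $BD$. The method of \cite{su} runs without these. Our algorithm does not need $n$, the topology or any out-degree. When the topology is known, its packets can be made short.

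\begin{remark}\label{rem:short}
Given $G$, the bound of Theorem~\ref{thm:upper} with $\Delta=B(2D+1)$ is attained with two vectors of $\reals^d$ per packet; see Appendix~\ref{app:upper}. The number of iterations lost to the network then still has the optimal order.
\end{remark}

\appendix

\section{Proof of Equation \eqref{expansion}}\label{app:curve}
We write $K=K_\Delta$ and first record the properties of \eqref{curve} used throughout the appendices.

\begin{lemma}\label{lem:curve}
The function $K$ is increasing and concave, and $K^2$ is convex. The profile with horizon $U$ is increasing and convex, and on $[0,U)$ it satisfies
\begin{equation}\label{ode}
s'=\frac{4s^2(1+s)}{\Delta^2(1-s)(1+3s)}.
\end{equation}
With $s_0=s(0)$ and $J=\int_0^U\frac{dt}{1+s(t)}$, we have
\begin{equation}\label{derivs}
K'(U)=\frac{\sqrt{s_0}(1+s_0)}{\Delta},\qquad (K^2)'(U)=(1-s_0)^2(1+s_0),\qquad K(U)=2K'(U)J.
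\end{equation}
\end{lemma}
\begin{proof}
We have $\tau(1)=0$ and $\tau(0+)=\infty$, and
\[
\tau'(s)=-\frac{\Delta^2(1-s)(1+3s)}{4s^2(1+s)},\qquad
\frac{d}{ds}K(\tau(s))=-\frac{\Delta(1-s)(1+3s)}{4s^{3/2}}.
\]
So $\tau$ is a decreasing bijection, and \eqref{ode} and the first two identities in \eqref{derivs} follow. As $U$ grows, $s_0$ decreases. Hence $K'$ decreases and $(K^2)'$ increases.

The reciprocal of the right side of \eqref{ode} is proportional to $\frac{1-s}{s(1+s)}(\frac1s+3)$, which decreases in $s$. Hence $s(t)$ is convex. Finally,
\[
J=\frac{\Delta^2}4\int_{s_0}^1\left(\frac1{s^2}-\frac4{(1+s)^2}\right)ds=\frac{\Delta^2(1-s_0)^2}{4s_0(1+s_0)},
\]
which gives the last identity. \qed
\end{proof}

Let $\kappa=K(\tau(s))$, so that $K^{-1}(\kappa)=\tau(s)$. By \eqref{curve},
\[
\tau(s)-\kappa^2=\frac{\Delta^2}4\left(3-6s+4s^2-s^3+\ln\frac{(1+s)^4}{16s}\right),
\qquad \frac1s=\frac{4\kappa^2}{\Delta^2(1-s)^4}.
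\]
If $\kappa\ge\Delta$, then $s\le1/4$, so $\ln(1/s)=2\ln(\kappa/\Delta)+O(1)$. This proves the first case of \eqref{expansion}.

If $\kappa\le\Delta$, then $s$ is bounded below by a positive absolute constant, and $1-s\le\sqrt{2\kappa/\Delta}$. On $(0,\tau(s)]$, the derivative $K'$ lies between $\sqrt s(1+s)/\Delta$ and $2/\Delta$. Integrating proves the second case.

\section{Proof of Theorem \ref{thm:consensus}}\label{app:consensus}
Let
\[
u(t)=\frac{s(t)}{\Delta(1-s(t))},\qquad u_m=u(m\Delta)\quad(0\le m\le M).
\]
By Lemma~\ref{lem:curve}, the function $u$ is increasing and convex on $[0,T)$, and $0<\delta_0\le\dots\le\delta_M<1$.

\begin{lemma}\label{lem:angles}
We have $u_m^2\le\delta_m$ for $0\le m\le M$. For $t$ in block $m\ge1$, both $\phi[t]$ and $\theta[t]$ are smaller than $\pi/4$, and
\[
\cos(\phi[t]+\theta[t])\ge e^{-u_{m-1}-u_m}.
\]
\end{lemma}
\begin{proof}
By convexity, \eqref{ode} and $\frac{1+s}{1+3s}\ge\frac12$,
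\[
\delta_m\ge\Delta s'(m\Delta)\ge\frac{2s_m^2}{\Delta(1-s_m)}=2\Delta(1-s_m)u_m^2.
\]
If $2\Delta(1-s_m)<1$, then $s_m>1/2$ and $\delta_m>4s_m^2>1$, which is impossible. Hence $u_m^2\le\delta_m$.

Put $c_m=s_m(1-\delta_m)^2$. For $t$ in block $m$, both $C[t-1]$ and $C[t]$ are at least $1-\max\{c_{m-1},c_m\}$. We claim that
\[
1-\max\{c_{m-1},c_m\}\ge(1-s_j)(1-\delta_j)\qquad\text{for }j\in\{m-1,m\}.
\]
Since $c_{m-1}\le s_{m-1}\le s_m$ and $c_m\le s_m$, only the bound on $1-c_m$ for $j=m-1$ needs checking. There, $c_m\le s_m(1-\delta_{m-1})$ gives
\[
1-c_m\ge(1-s_{m-1})-\delta_{m-1}(1-s_m)\ge(1-s_{m-1})(1-\delta_{m-1}).
\]

The claim yields $\tan^2\phi[t]\le u_{m-1}(1-\delta_{m-1})$ and $\tan^2\theta[t]\le u_m(1-\delta_m)$. Also,
\[
u_j(1-\delta_j)\le u_j-u_j^3\le\tanh u_j<1.
\]
Thus both angles are smaller than $\pi/4$, with $\cos2\phi[t]\ge e^{-2u_{m-1}}$ and $\cos2\theta[t]\ge e^{-2u_m}$. The result follows from the identity $\cos^2(\phi+\theta)=\cos2\phi\cos2\theta+\sin^2(\phi-\theta)$. \qed
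\end{proof}

\begin{proof}[of Theorem~\ref{thm:consensus}]
Line 3 of Algorithm~\ref{alg:reflect} says that
\[
p[t]x_i[t]=f[t]a_i[t]+f[t-\Delta]b_i[t-\Delta].
\]
Sum over $t$ and add $\sum_{t=N-\Delta+1}^Nf[t]b_i[t]$. Since $b_i[t]=0$ for $t\le0$, the result is $\sum_{t=1}^Nf[t](a_i[t]+b_i[t])=W\hat x[T]$. The same summation shows that the coefficients add up to $W$. This proves \eqref{agree}.

To bound $W$, we use the estimate
\[
\sum_{j=1}^m(u_{j-1}+u_j)\le\frac2\Delta\int_0^{m\Delta}u(t)\,dt+(u_m-u_{m-1}).
\]
Indeed, for $0<j<m$, convexity bounds $u_j$ by the mean of $u$ on the interval of length $\Delta$ centered at $j\Delta$. On the two remaining intervals, each of length $\Delta/2$, we have $u\ge u_0$ and $u\ge u_{m-1}$, respectively.

By \eqref{ode}, $\frac{d}{dt}\ln\big(\sqrt s(1+s)\big)=2u/\Delta$. Lemma~\ref{lem:angles} therefore gives, for $t$ in block $m\ge1$,
\[
F[t]\ge\frac1{\sqrt\Delta}\,\frac{\sqrt{s_0}(1+s_0)}{\sqrt{s_m}(1+s_m)}\,e^{-(u_m-u_{m-1})}.
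\]
Multiplying by $\sqrt{w[t]}$ and using \eqref{derivs} with $U=T$, we get
\[
f[t]\ge K'(T)\,\frac{(1-\delta_m)e^{-(u_m-u_{m-1})}}{1+s_m}
\ge K'(T)\left(\frac1{1+s_m}-\delta_m-(u_m-u_{m-1})\right).
\]
Now $\sum_m\delta_m\le1$ and $u_M\le1$. Since $s$ is increasing,
\[
\Delta\sum_{m=1}^M\frac1{1+s_m}\ge\int_\Delta^{(M+1)\Delta}\frac{dt}{1+s(t)}\ge J-2\Delta.
\]
Consequently,
\[
W\ge2K'(T)(J-4\Delta)=K(T)-8\Delta K'(T)\ge K(T-8\Delta),
\]
where the last step uses the concavity of $K$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
By rescaling, we assume $L=R=1$. The proof uses two lemmas.

\begin{lemma}\label{lem:exchange}
For all $i\in\calV$ and $1\le t\le N$,
\begin{align}
C[t]\norm{x_i[t]-x^*}^2+w[t]\norm{a_i[t]-x^*}^2
&\le C[t-1]\norm{z_i[t-1]-x^*}^2\notag\\
&\quad+w[t-\Delta]\norm{b_i[t-\Delta]-x^*}^2,\label{local}\\
p[t]^2/C[t]&=F[t-\Delta]^2-F[t]^2.\label{pyth}
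\end{align}
In addition,
\begin{equation}\label{global}
\sum_{t=1}^N\sum_i w[t]\norm{b_i[t]-x^*}^2\le\sum_{t=1}^N\sum_i w[t]\norm{a_i[t]-x^*}^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $z,b,x,a$ for $z_i[t-1],b_i[t-\Delta],x_i[t],a_i[t]$, and omit the index of the angles. Let $S=C[t-1]+w[t-\Delta]=C[t]+w[t]$. After division by $S$, the weights of $(z,b)$ in \eqref{local} are $(\cos^2\phi,\sin^2\phi)$, and those of $(x,a)$ are $(\cos^2\theta,\sin^2\theta)$. Algorithm~\ref{alg:reflect} gives
\[
x-b=(\cos^2\phi-\sin\phi\cos\phi\tan\theta)(z-b),\qquad
a-x=\frac{\sin\phi\cos\phi}{\sin\theta\cos\theta}(z-b).
\]
Hence the two pairs have the same weighted mean $b+\cos^2\phi\,(z-b)$ and the same weighted variance $\sin^2\phi\cos^2\phi\norm{z-b}^2$. So \eqref{local} holds with equality.

Expanding $\sin\phi=\sin((\phi+\theta)-\theta)$, we find
\[
p[t]=F[t-\Delta]\sqrt S\,\big(\sin\phi+\sin\theta\cos(\phi+\theta)\big)=F[t-\Delta]\sqrt{C[t]}\,\sin(\phi+\theta).
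\]
This proves \eqref{pyth}. Finally, by \eqref{reflect} and the optimality condition for the projection,
\[
\frac1n\sum_i\left(\norm{b_i[t]-x^*}^2-\norm{a_i[t]-x^*}^2\right)=4\iprod{y[t]-\bar a[t]}{y[t]-x^*}\le0,
\]
which gives \eqref{global}. \qed
\end{proof}

\begin{lemma}\label{lem:gap}
Suppose that \eqref{agree}, \eqref{local} and \eqref{global} hold, and that $z_i[t]=x_i[t]-(p[t]/C[t])g_i[t]$. Then
\begin{equation}\label{gap}
2W\big(h(\hat x[T])-h(x^*)\big)\le1+\sum_{t=1}^N\frac{p[t]^2}{C[t]}+\sum_{t=N-\Delta+1}^N\frac{f[t]^2}{w[t]}.
\end{equation}
\end{lemma}
\begin{proof}
The subgradient inequality and $\norm{g_i[t]}\le1$ give
\[
2p[t]\big(h_i(x_i[t])-h_i(x^*)\big)\le C[t]\norm{x_i[t]-x^*}^2-C[t]\norm{z_i[t]-x^*}^2+\frac{p[t]^2}{C[t]}.
\]
Insert \eqref{local}, sum over $t$, average over $i$, and apply \eqref{global}. The sum telescopes. All initial vectors are $0$ and their weights add up to $1$, so
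\[
\frac2n\sum_i\sum_{t=1}^Np[t]\big(h_i(x_i[t])-h_i(x^*)\big)
\le1+\sum_{t=1}^N\frac{p[t]^2}{C[t]}-\frac1n\sum_i\sum_{t=N-\Delta+1}^Nw[t]\norm{b_i[t]-x^*}^2.
\]
For the last $\Delta$ indices $t$, Lipschitz continuity gives
\[
2f[t]\big(h_i(b_i[t])-h_i(x^*)\big)\le2f[t]\norm{b_i[t]-x^*}\le\frac{f[t]^2}{w[t]}+w[t]\norm{b_i[t]-x^*}^2.
\]
Average these inequalities over $i$ and add them to the previous one. Jensen's inequality for each $h_i$, applied to \eqref{agree}, then yields \eqref{gap}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By \eqref{pyth} and $f[t]^2/w[t]=F[t]^2$, the right side of \eqref{gap} equals $1+\sum_{t=1-\Delta}^0F[t]^2=2$. The error is thus at most $1/W$, and Theorem~\ref{thm:consensus} completes the proof. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:inside}]
Let $\Delta=BD$ and $N=T-\Delta$. Use the constant weights
\[
p=\frac1{\sqrt N+\Delta/2},\qquad f=w=\frac p2,\qquad C=1-\Delta w=p\sqrt N.
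\]
Replace line 2 of Algorithm~\ref{alg:reflect} by
\[
x_i[t]=\Pi_\calX\left(\frac{Cz_i[t-1]+2w\,b_i[t-\Delta]}{C+2w}\right).
\]
The agents flood $a_i[t]$ instead of $z_i[t]$, so $y[t]$ is known at the start of iteration $t+\Delta$.

The proofs of \eqref{agree} and \eqref{global} are unchanged. In the notation of Lemma~\ref{lem:exchange}, we have $a=2x-b$. The left side of \eqref{local} minus its right side is therefore at most
\[
2\iprod{C(x-z)+2w(x-b)}{x-x^*}\le0,
\]
by the optimality condition for the projection.

For the analysis only, extend $h_i$ to $\reals^d$ by $x\mapsto\inf_{x'\in\calX}\big(h_i(x')+\norm{x-x'}\big)$. This extension is convex and $1$-Lipschitz. The proof of Lemma~\ref{lem:gap} uses the subgradient inequality only between $x_i[t]$ and $x^*$, which both lie in $\calX$, so it still applies. The right side of \eqref{gap} is $1+p\sqrt N+p\Delta/2=2$. Since $W\ge Np$, the error is at most $(\sqrt N+\Delta/2)/N$. \qed
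\end{proof}

\begin{proof}[of Remark~\ref{rem:short}]
Split $1,\dots,N$ into groups of $B$ consecutive iterations. As $B$ divides $\Delta$, the weight $w$ is constant on each group. For all $t$ in a group, let $y[t]$ be the projection of the mean of $a_i[l]$ over all agents $i$ and all $l$ in that group. The last display in the proof of Lemma~\ref{lem:exchange} remains valid after summation over the group. Thus \eqref{global} holds, and the rest of the analysis is unchanged.

To compute the mean, fix shortest-path trees into and out of a root. Consider the group ending at iteration $t$. An agent at distance $k\ge1$ to the root adds its own contribution to those of its children. It repeats the sum for $B$ iterations, starting at $t+(D-k)B$. The root has the total at the start of iteration $t+DB$, and the mean travels down the other tree in the same way. All agents have it at the start of iteration $t+2DB$, before its first use at $t-B+1+\Delta$. Each packet contains at most one vector per tree. \qed
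\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We again take $L=R=1$. The costs are maxima of randomly rotated affine functions, as in \cite{nemirovski,woodworth}, and they are placed on two distant groups of agents, as in \cite{arjevani,scaman}. The new feature is that both groups discover the same two sequences of directions, with each group $\Delta$ steps ahead on one sequence.

Put $P=T+\Delta+1$ and $U=P+\Delta$. Let $s(\cdot)$ be the profile with horizon $U$, extended by $s(0)$ to the left of $0$ and by $1$ to the right of $U$. Let $H=(K^2)'(U)$, and define
\[
\mu(t)=\sqrt{\frac{1+s(t)}H},\qquad \alpha(t)=(1-s(t))\mu(t),\qquad \beta(t)=\frac2\Delta s(t)\mu(t).
\]
Let $e^\sigma_l$, for $\sigma\in\{+,-\}$ and $1\le l\le U$, be orthonormal vectors in $\reals^d$. For $1\le t\le P$, set
\[
g_\sigma[t]=\frac1{\sqrt2}\left(\alpha(t+\Delta)e^\sigma_{t+\Delta}+\sum_{l=1}^{t+\Delta-1}\beta(l)e^\sigma_l
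+\alpha(t)e^{-\sigma}_t-\sum_{l=1}^{t-1}\beta(l)e^{-\sigma}_l\right).
\]

\begin{lemma}\label{lem:margin}
Every $g_\sigma[t]$ has norm at most $1$. There is a vector $v$ with $1\le\norm v\le K(T+9\Delta)$ such that $\iprod{g_\sigma[t]}v\ge1$ for all $\sigma$ and $t$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:curve} gives $\alpha(0)=1$ and $(\alpha^2)'=-\beta^2$ on $[0,U)$. Since $\beta$ is increasing, $\alpha(k)^2+\sum_{l=1}^{k-1}\beta(l)^2\le1$ for every integer $1\le k\le U$. This proves the first claim.

Let $\rho_l=s(l+\Delta)-s(l-\Delta)\in[0,1]$, and put
\[
v=\sum_{l=1}^U\frac{1+\rho_l}{\mu(l)}\cdot\frac{e_l^++e_l^-}{\sqrt2}.
\]
Fix $t$ and write $\rho=s(t+\Delta)-s(t)\in[0,1]$. Then $\rho_l\ge\rho$ for $t\le l\le t+\Delta$, so
\begin{align*}
\iprod{g_\sigma[t]}v&\ge(1+\rho)\left(\frac{1-s(t+\Delta)}2+\frac{1-s(t)}2+\frac1\Delta\sum_{l=t}^{t+\Delta-1}s(l)\right)\\
&\ge(1+\rho)(1-\rho/2)\ge1.
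\end{align*}
In particular, $\norm v\ge1$.

For the upper bound, note that $(1+\rho_l)^2\le1+3\rho_l$ and $\mu(l)^{-2}\le H$. Telescoping gives $\sum_l\rho_l\le2\Delta$. Since $\mu$ is increasing, \eqref{derivs} gives $\sum_l\mu(l)^{-2}\le HJ=K(U)^2$. By the convexity of $K^2$,
\[
\norm v^2\le K(U)^2+6\Delta H\le K(U+6\Delta)^2.
\]
Finally, $U+6\Delta=T+8\Delta+1\le T+9\Delta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{The network.} Take a path of $D-1$ relay agents. Attach $k$ leaves of sign $+$ to one end and $k$ leaves of sign $-$ to the other. All links are bidirectional, so $n=2k+D-1$ and the diameter is $D$. Every link delivers exactly in the iterations divisible by $B$.

Information must cross $D$ links to reach a leaf of the opposite sign, and successive crossings are at least $B$ iterations apart. Hence an oracle answer given to a leaf in iteration $t$ cannot affect a query of an opposite leaf before iteration $t+\Delta+1$.

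\emph{The costs.} Choose the orthonormal family $(e_l^\sigma)$ uniformly at random, and fix $\zeta\in(0,1)$. Relays have cost $0$. A leaf of sign $\sigma$ has cost $h_\sigma=\max_{0\le t\le P}\ell_{\sigma,t}$, where
\[
\ell_{\sigma,0}(x)=\norm x-2,\qquad \ell_{\sigma,t}(x)=(1-\zeta)\iprod{g_\sigma[t]}x-t\zeta\quad(1\le t\le P).
\]
These costs are convex and $1$-Lipschitz. The oracle returns the value and the gradient of the active piece of least index. Piece $0$ is inactive at the origin, so this is well defined. Evaluating at $-v/\norm v\in\calX$ and using Lemma~\ref{lem:margin}, we obtain
\begin{equation}\label{optimum}
h(x^*)\le-\frac{2k}n\cdot\frac{1-\zeta}{K(T+9\Delta)}.
\end{equation}

\emph{A truncated run.} Fix the random seeds of the algorithm. Consider the run in which, in iteration $t$, the oracles use only pieces $0,\dots,t$. In this run, the query $x$ of a leaf of sign $\sigma$ in iteration $t$ is determined by the vectors $g_\sigma[t']$ with $t'\le t-1$ and $g_{-\sigma}[t']$ with $t'\le t-\Delta-1$. It is therefore a function of
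\begin{equation}\label{known}
\{e^\sigma_l:l<t+\Delta\}\cup\{e^{-\sigma}_l:l<t\}.
\end{equation}

For $t<t'\le P$, the difference $g_\sigma[t']-g_\sigma[t]$ is a fixed linear combination of frame vectors outside \eqref{known}. Conditionally on \eqref{known}, it is uniform on a sphere of radius at most $2$ in a subspace of dimension at least $d-2U$. By Chebyshev's inequality,
\[
\Pr\Big(\norm x\le2/\zeta\ \text{ and }\ \iprod{g_\sigma[t']-g_\sigma[t]}x\ge\zeta\Big)\le\frac{16}{\zeta^4(d-2U)}.
\]

The output $\hat x_j$ of the truncated run depends only on the $e_l^\sigma$ with $l\le T+\Delta=P-1$. In $g_+[P]+g_-[P]$, the coefficients of all these vectors cancel. Since $\norm{\hat x_j}\le1$, the same argument gives
\[
\Pr\Big(\iprod{g_+[P]+g_-[P]}{\hat x_j}\le-\zeta\Big)\le\frac4{\zeta^2(d-2U)}.
\]
Let $\mathcal G$ be the event that none of these at most $nTP+1$ events occurs. Then $\Pr(\mathcal G)\to1$ as $d\to\infty$, uniformly over algorithms and seeds.

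\emph{The true run.} On $\mathcal G$, no piece of index $t'>t$ is active at a query $x$ made in iteration $t$ of the truncated run. Indeed, if $\norm x>2/\zeta$, then $\ell_{\sigma,t'}(x)<\ell_{\sigma,0}(x)$. Otherwise, $\ell_{\sigma,t'}(x)<\ell_{\sigma,t}(x)$. By induction on $t$, the true and truncated runs coincide on $\mathcal G$. On this event,
\[
h(\hat x_j)\ge\frac kn\big(\ell_{+,P}(\hat x_j)+\ell_{-,P}(\hat x_j)\big)\ge-(P+1)\zeta.
\]
The error is nonnegative off $\mathcal G$. Together with \eqref{optimum}, this gives
\[
\mathbb E\big[h(\hat x_j)-h(x^*)\big]\ge\Pr(\mathcal G)\left(\frac{2k}n\cdot\frac{1-\zeta}{K(T+9\Delta)}-(P+1)\zeta\right),
\]
where the expectation is over the frame and the seeds. Choose $k$ large, then $\zeta$ small, and then $d$ large, so that the right side is at least $(1-\eta)/K(T+9\Delta)$. These choices do not depend on the algorithm. For some fixed frame, the expected error over the seeds is at least this average, which proves the theorem. \qed
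\end{proof}

\end{document}
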